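\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hQ}{\widehat{Q}}

\title{Large-sample Wasserstein inadmissibility of nearly unbiased distribution estimators, with an application to missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

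\begin{document}
\maketitle

\begin{abstract}
We ask whether smoothing can improve a weighted estimator of a univariate distribution for all laws simultaneously. Under the integrated squared error of the distribution function it cannot: the inverse probability weighted (IPW) estimator with cellwise estimated propensities is admissible, even among smooth laws. Under the squared Wasserstein distance, the answer is reversed for a broad class of estimators. Suppose that an estimator is unbiased for the empirical distribution of a complete i.i.d.\ sample of size $n$, up to a relative error $D/n$, and that its design effect is at most $D$. We prove that one explicit smoother, which depends only on $D$ and $n$, strictly lowers its risk for every nondegenerate law with finite variance, once $n\geq n_0(D)$. Nothing else is assumed about the estimator or the sampling mechanism. For normalized IPW estimators under missingness at random, with propensities and cell probabilities bounded below, a refined smoother also dominates for large $n$. It gains at least a multiple of $n^{-3/2}$ if the central half of the law is nondegenerate, and it removes a fixed fraction of the risk if the support is bounded and has a gap in that half.
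\end{abstract}

\section{Introduction}

A law on the real line can be reported through its cumulative distribution function (CDF) or through its quantile function. Each description comes with a quadratic loss. The integrated squared error of the CDF measures vertical discrepancies. That of the quantile function measures horizontal discrepancies, in the units of the response, and equals the squared Wasserstein distance; see Bobkov and Ledoux (2019).

When responses are missing at random (MAR) in the sense of Rubin (1976), both functions are usually estimated by inverse probability weighting (IPW). This approach goes back to Horvitz and Thompson (1952) and H\'ajek (1971); see Firpo (2007) for quantiles. The weights are chosen so that, on average, the estimator nearly reproduces the empirical distribution of the complete sample. The same requirement guides most estimators in survey sampling.

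Such estimators are step functions, and there is a long tradition of smoothing them. For complete data, asymptotic improvements of the empirical CDF were found by Read (1972), Reiss (1981), Golubev and Levit (1996) and Leblanc (2012). Smoothed sample quantiles were studied by Harrell and Davis (1982), Falk (1984), Cheng (1995) and Hjort and Petrone (2007). Our starting point is Gharbi, Jedidi, Khardani and Ouimet (2025), who applied the Bernstein operator to IPW estimators under MAR. For a fixed smooth law, they obtained a reduction of order $n^{-4/3}$ in mean integrated squared error (MISE), and their simulations favor smoothing at small and moderate sample sizes. In a comparison of this kind, the sample size beyond which smoothing helps depends on the unknown law.

Whether smoothing can help for all laws at one sample size is a question of admissibility. For complete data, Cohen and Kuo (1985) proved that the empirical CDF is admissible under MISE. Brown (1988) and Yu (1989) studied invariant losses, under which it can be inadmissible among continuous laws. Under Wasserstein loss, Matsuda and Strawderman (2021) treated parametric location and location-scale families. We know of no domination result under this loss for weighted estimators over a nonparametric class. The calculus of order statistics is unavailable there, since the weights are random, dependent, and correlated with the responses.

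This paper settles the question under both losses, for large samples in the second case. Proposition~\ref{prop:adm} shows that no estimator dominates the feasible IPW estimator of Gharbi et al.\ (2025) in MISE. Our main result, Theorem~\ref{thm:universal}, shows that in Wasserstein risk \emph{every} nearly unbiased estimator with a bounded design effect is dominated, and by the same smoother, once $n$ exceeds a threshold that does not depend on the law. Theorems~\ref{thm:strong} and~\ref{thm:mar} give larger gains under two further conditions, which hold for IPW estimators with propensities and cell probabilities bounded below.

The main idea is to construct a roughness functional that is a quadratic form in the quantile function and is also almost convex in the CDF. By Jensen's inequality, an unbiased estimator is then almost as rough as its target, on average. Sampling noise supplies the remaining margin, so a small gradient step on the functional lowers the risk. Functionals that are convex in both senses, such as the entropy, are familiar from McCann (1997), but they are typically infinite at discrete measures. The one used here is finite for every law with finite variance.

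Section~\ref{sec:setup} defines the estimators and the smoothers. Section~\ref{sec:results} states the results, and Section~\ref{sec:outlook} discusses their limits. The proofs are in Section~\ref{sec:proofs}.

\section{The setup}\label{sec:setup}

Let $Y_1,\ldots,Y_n$ be independent and identically distributed (i.i.d.) with law $\mu$ on $\R$, CDF $F$, quantile function $Q$ and variance $V<\infty$. Their empirical distribution $\mu_n$, with CDF $F_n$, need not be observed. An estimator is a random probability measure $\hmu$, with CDF $\hF$ and quantile function $\hQ$. Its Wasserstein risk is
\[
R(\hmu)=\EE[\cW_2^2(\hmu,\mu)]=\EE\|\hQ-Q\|^2,
\]
where $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$.

In the MAR model, the triples $(X_i,\delta_i,Y_i)$ are i.i.d. The covariate $X_i$ takes values in any measurable space and is always observed. The response $Y_i$ is observed only if $\delta_i=1$, and $\PP(\delta_i=1\mid X_i,Y_i)=\pi(X_i)$. Partition the covariate space into cells $\mathcal{C}_1,\ldots,\mathcal{C}_J$, and put
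\[
W_i=\frac{\delta_i}{\pi(X_i)},\qquad N_j=\#\{i:X_i\in\mathcal{C}_j\},\qquad B_j=\sum_{i:X_i\in\mathcal{C}_j}W_i.
\]
On the event $\Omega$ that every cell contains a respondent, the normalized IPW estimator is
\begin{equation}\label{eq:ipw}
\hF(y)=\frac1n\sum_{j=1}^J\frac{N_j}{B_j}\sum_{i:X_i\in\mathcal{C}_j}W_i\,\ind_{\{Y_i\leq y\}}.
\end{equation}
For $J=1$, this is the H\'ajek estimator, that is, the pseudo estimator of Gharbi et al.\ (2025) rescaled to have mass one. If the covariate has finitely many values and the cells are these values, then $\pi$ cancels and \eqref{eq:ipw} is their feasible estimator, which uses estimated propensities.

We use two linear operators on quantile functions. For an integer $m\geq 10$, let $\phi(u)=u^{m+1}(1-u)^{-m}$ and
\begin{equation}\label{eq:L1}
A(u,v)=\frac{\phi'(u\wedge v)\,\phi'(1-u\vee v)}{2m+1},\qquad L_1f(u)=f(u)-\int_0^1A(u,v)f(v)\,\rd v.
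\end{equation}
Here $A$ is a Markov kernel that averages over a window of width about $1/m$ on the logit scale. For the second operator, let $\ell=\sqrt n$ and
\begin{equation}\label{eq:L2}
\kappa(x)=\frac{e^{-\ell|x|}}{2\ell},\qquad \chi(u)=\{1-(4u-2)^2\}_+,\qquad w=\chi^{16},\qquad L_2f=-\{w\cdot(\kappa*(w\,\rd f))\}'.
\end{equation}
If $w$ were equal to one, $f-L_2f$ would be the convolution of $f$ with a Laplace density of scale $n^{-1/2}$. The weight $w$ confines this smoothing to levels in $(1/4,3/4)$.

Given step sizes $\theta_1,\theta_2>0$, let $S_1\hmu$ and $S_2\hmu$ be the images of the uniform law on $(0,1)$ under
\begin{equation}\label{eq:smoothers}
\hQ-\theta_1L_1\hQ\qquad\text{and}\qquad \hQ-\tfrac12(\theta_1L_1+\theta_2L_2)\hQ,
\end{equation}
respectively. For $\theta_1\leq1$, the first function is nondecreasing and stays between the extreme values of $\hQ$, by Lemma~\ref{lem:operator}. Thus $S_1$ respects a bounded support.

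\section{Results}\label{sec:results}

\paragraph{Assumptions}
The following conditions involve a constant $D\geq1$.
\begin{enumerate}[label=(A\arabic*)]\setlength\itemsep{0em}
\item\label{A1} Almost surely, $(1-D/n)\,\mu_n\leq\EE[\hmu\mid\mu_n]\leq(1+D/n)\,\mu_n$ as measures.
\item\label{A2} For every $g\in L^2(\mu)$, $\EE[(\int g\,\rd\hmu-\int g\,\rd\mu)^2]\leq (D/n)\,\Var(g(Y_1))$.
\item\label{A3} $\PP(\sup_y|\hF(y)-F(y)|>n^{-1/4})\leq Dn^{-2}$.
\item\label{A4} For each $\tau\in[0,1/(10\sqrt n)]$, one can couple $\hF$ with a random CDF $\hF^\tau$ whose law is within total variation distance $1/4$ of the law of $\hF$, in such a way that, with probability at least $3/4$,
\[
|\hF^\tau(y)-\hF(y)-\tau|\leq Dn^{-3/4}\quad\text{for all }y\in I=\{y:1/8\leq F(y)\leq7/8\}.
\]
\end{enumerate}
Assumption~\ref{A1} expresses near unbiasedness, and \ref{A2} bounds the design effect. The main theorem needs only these two. Assumption~\ref{A4} says that the central part of $\hF$ responds almost rigidly to a change in the data that is too small to be detected reliably.

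\paragraph{Notation}
Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $D$ and may change from line to line. The same holds for the constants implicit in $\OO(\cdot)$. None of them depends on $\mu$ or on $\hmu$.

\subsection{Admissibility under the MISE of the CDF}

We start with the loss used by Gharbi et al.\ (2025). Let $\hF_n$ be their feasible estimator, that is, \eqref{eq:ipw} with a discrete covariate, where a cell without respondents contributes zero. The next result adapts the stepwise Bayes method of Brown (1981) and Cohen and Kuo (1985).

\begin{proposition}[Admissibility]\label{prop:adm}
Let $X_i\in\{1,\ldots,J\}$ and $Y_i\in[0,1]$, and fix $n$ and a positive propensity $\pi$. Suppose that an estimator $F^*$, which may use $\pi$, satisfies $\EE\|F^*-F\|^2\leq\EE\|\hF_n-F\|^2$ for every law with positive cell probabilities and infinitely differentiable conditional densities. Then $F^*=\hF_n$ in $L^2(0,1)$, almost surely under each such law.
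\end{proposition}

In particular, for every $n$ and every rule for selecting the degree, the Bernstein-smoothed feasible estimator has a strictly larger MISE than $\hF_n$ for some smooth law.

\subsection{Inadmissibility of nearly unbiased estimators in Wasserstein risk}

The conclusion changes when errors are measured horizontally, and it does so for a whole class of estimators.

\begin{theorem}[Universal domination]\label{thm:universal}
Let $m=\lceil10D\rceil$ and $\theta_1=1/(16mn)$. There are $c>0$ and $n_0$, depending only on $D$, with the following property. For all $n\geq n_0$, all laws $\mu$ with finite variance, and all $\hmu$ satisfying \ref{A1} and \ref{A2},
\[
R(S_1\hmu)\leq\Big(1-\frac cn\Big)R(\hmu)-\frac{cV}{n^2}.
\]
\end{theorem}

\begin{remark}
Exact unbiasedness implies \ref{A1}. Suppose that the data are produced from $Y_1,\ldots,Y_n$ by a Markov kernel that does not depend on their law, and that $\hmu$ is unbiased under every law with a bounded density with respect to $\mu$. The order statistics are complete for this convex family, by polarization as in Halmos (1946), so $\EE[\hmu\mid\mu_n]=\mu_n$. Thus, however the sample is subsampled or coarsened, no such estimator with design effect at most $D$ for all laws is admissible when $n\geq n_0(D)$.
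\end{remark}

\begin{remark}
The design effect must be restricted. Let $\mu$ be the Bernoulli$(1/2)$ law and $\xi=2n^{-1}\sum_iY_i-1$. Given the sample, let $\hmu$ be the point mass at $\ind_{\{\xi>0\}}$ with probability $|\xi|$, and let $\hmu=\mu$ otherwise. Then \ref{A1} and \ref{A2} hold with $D=\sqrt n$. A map on distributions that never increases the risk must fix point masses, as one sees by taking $\mu$ degenerate, so it cannot improve this $\hmu$. Hence no smoother can satisfy the conclusion of Theorem~\ref{thm:universal} when $n\leq D^2$.
\end{remark}

Smoothing at the scale $n^{-1/2}$ gives larger gains. Define
\begin{equation}\label{eq:H}
H_n=\frac1{4\ell}\iint(1-\ell|u-v|)\,e^{-\ell|u-v|}\,w(u)w(v)\,\rd Q(u)\,\rd Q(v).
\end{equation}
This quantity is nonnegative, by \eqref{eq:norms} below, and measures the roughness of $Q$ at that scale.

\begin{theorem}[Size of the gain]\label{thm:strong}
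Let $m$ and $\theta_1$ be as in Theorem~\ref{thm:universal}. There are $\theta_2,c>0$ and $n_0$, depending only on $D$, such that for all $n\geq n_0$, all $\mu$ with finite variance, and all $\hmu$ satisfying \ref{A1}--\ref{A4},
\begin{equation}\label{eq:strong}
R(\hmu)-R(S_2\hmu)\geq c\left\{\frac{R(\hmu)}n+\frac V{n^2}+n^{-3/2}\Big(\int w\,\rd Q\Big)^2+H_n\right\}.
\end{equation}
\end{theorem}

\subsection{Inadmissibility of the IPW estimators}

We return to \eqref{eq:ipw}, which is defined only on $\Omega$. Off $\Omega$, adopt any convention and do not smooth. The two estimators then agree off $\Omega$, so in this subsection $R(\cdot)$ stands for $\EE[\cW_2^2(\cdot,\mu)\ind_\Omega]$.

\begin{theorem}[Domination under MAR]\label{thm:mar}
Suppose that $\pi\geq\pi_{\min}>0$ and that every cell has probability at least $p_{\min}>0$. There are $D$, $\theta_2$, $c$ and $n_0$, depending only on $\pi_{\min}$ and $p_{\min}$, such that the estimator \eqref{eq:ipw} satisfies \eqref{eq:strong} for all $n\geq n_0$ and every such MAR model with $V<\infty$.
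\end{theorem}

No smoothness is required of the law or of the propensity. For some laws, the improvement is of first order.

\begin{corollary}[First-order gain]\label{cor:gap}
Fix a model as in Theorem~\ref{thm:mar}. If $\mu$ has bounded support and $Q$ has a jump in $(1/4,3/4)$, then $\limsup_{n\to\infty}R(S_2\hmu)/R(\hmu)<1$.
\end{corollary}

A jump of $Q$ is a gap in the support of $\mu$. Such gaps are present whenever the response is a count or is recorded after rounding.

\section{Summary and outlook}\label{sec:outlook}

Under the MISE of the CDF, any gain from smoothing the feasible IPW estimator is paid for at some other smooth law. Under Wasserstein loss and in large samples, suitable smoothing of the quantile function helps at every nondegenerate law with finite variance. The reason is near unbiasedness together with a bounded design effect, so the phenomenon extends well beyond IPW.

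The results have limitations. The threshold $n_0$ comes from a compactness argument and is not explicit. We have not evaluated $\theta_2$, and we do not claim that the gains are optimal. The smoothers require a known bound $D$, or known lower bounds $\pi_{\min}$ and $p_{\min}$. Propensities estimated by kernel methods are not covered, since they may create a bias larger than \ref{A1} allows. Neither are augmented IPW estimators that fail to be probability measures. These cases, and multivariate responses, are natural next steps.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

If $V=0$, then $\hmu=\mu$ and the smoothers change nothing. The operators $L_1$ and $L_2$ are linear and vanish on constants. In the proofs of the three theorems, we may therefore assume that $\mu$ has mean zero and $V=1$. We also take $n$ large, depending only on the stated constants.

For any CDF $F$, the Stieltjes measure $\rd Q$ on $(0,1)$ is the image under $F$ of Lebesgue measure on $\{0<F<1\}$. We use this to pass between integrals in $\rd Q$ and in $\rd y$. For $y\leq y'$, write
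\[
p=F(y),\quad q=F(y'),\quad h=q-p,\quad Z=\hF(y)-p,\quad Z'=\hF(y')-q,\quad \Delta=Z'-Z.
\]
By \ref{A1} and \ref{A2},
\begin{equation}\label{eq:moments}
|\EE Z|\leq\frac Dn\min(p,1-p),\quad \EE Z^2\leq\frac Dnp(1-p),\quad |\EE\Delta|\leq\frac{Dh}n,\quad \EE\Delta^2\leq\frac{Dh}n,
\end{equation}
and the bounds on $Z$ hold for $Z'$ with $q$ in place of $p$.

Let $e=\hQ-Q$ and $\cE_i(f)=\langle L_if,f\rangle$. Both operators are symmetric, as shown below, so $2\langle L_i\hQ,e\rangle=\cE_i(e)+\cE_i(\hQ)-\cE_i(Q)$. Therefore
\begin{equation}\label{eq:gain}
R(\hmu)-\EE\|\hQ-\theta L_i\hQ-Q\|^2=\theta\,\Gamma_i-\theta^2\,\EE\|L_i\hQ\|^2,
\end{equation}
where
\[
\Gamma_i=\EE\,\cE_i(e)+\EE\,\cE_i(\hQ)-\cE_i(Q).
\]
Finally, the image of the uniform law under any $f\in L^2(0,1)$ is within $\cW_2$-distance $\|f-Q\|$ of $\mu$. It thus suffices to bound the $L^2$ risks of the functions in \eqref{eq:smoothers}.

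\subsection{Proof of the universal domination}

Put
\[
\sigma(u)=\sqrt{u(1-u)},\qquad s=\log\frac q{1-q}-\log\frac p{1-p},\qquad \rho=\rho(p,q)=e^{-|s|}.
\]
For $b\geq1/2$, and $f$ a difference of nondecreasing square-integrable functions, let
\[
\cJ_b(f)=\iint\sigma(p)\sigma(q)\rho^b\,\rd f(p)\,\rd f(q).
\]
Since $\sigma(p)\sigma(q)\rho^{1/2}=p\wedge q-pq$, Hoeffding's covariance formula shows that $\cJ_{1/2}(f)$ equals $v(f)=\|f\|^2-(\int f)^2$. In particular, all these integrals converge absolutely.

\begin{lemma}\label{lem:operator}
The kernel $A$ is symmetric and Markov, and it preserves monotonicity. Moreover, $\cE_1=\cJ_{m+1/2}/(2m+1)$ and $0\leq\cJ_b\leq2b\,v$. For all $f\in L^2(0,1)$,
\begin{equation}\label{eq:gap}
(2m+1)^{-2}\,v(f)\leq\cE_1(f)\leq v(f).
\end{equation}
\end{lemma}

\begin{proof}
We have $\phi'(u)=\phi(u)(m+1-u)/\sigma^2(u)$ and $\phi(u)\phi(1-u)=\sigma^2(u)$. Hence
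\[
\phi(u)\phi'(1-u)+\phi'(u)\phi(1-u)=2m+1,
\]
which says that $\int A(u,v)\,\rd v=1$. The function $\int_p^1A(u,v)\,\rd v$ equals $\phi'(u)\phi(1-p)/(2m+1)$ for $u\leq p$, and $1-\phi(p)\phi'(1-u)/(2m+1)$ for $u\geq p$. It increases with $u$, because $\phi$ is convex. So $A$ preserves monotonicity.

Next, $\cE_1(f)=\iint_{u<v}A(u,v)\{f(v)-f(u)\}^2\,\rd u\,\rd v$. Write the square as a double integral in $\rd f$. For $p\leq q$, the resulting kernel is
\[
\int_0^p\!\!\int_q^1A(u,v)\,\rd v\,\rd u=\frac{\phi(p)\phi(1-q)}{2m+1}=\frac{\sigma(p)\sigma(q)\rho^{m+1/2}}{2m+1}.
\]
The Fourier transform of $e^{-b|s|}/(2b)$ is $1/(b^2+\omega^2)$, and $(1/4+\omega^2)/(b^2+\omega^2)$ lies between $(2b)^{-2}$ and $1$. Applying Plancherel's formula to the measure $\sigma\,\rd f$ on the logit scale gives
\[
(2b)^{-2}v(f)\leq\cJ_b(f)/(2b)\leq v(f)
\]
when $\rd f$ has compact support in $(0,1)$. The remaining cases follow by truncation and density.
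\end{proof}

Let $\psi(\rho)=(m+1)\rho^m-m\rho^{m+1}\geq0$, and define
\[
\Lambda(Q)=\iint\sigma(p)\sigma(q)\psi(\rho)\,\rd Q(p)\,\rd Q(q)=(m+1)\cJ_m(Q)-m\cJ_{m+1}(Q).
\]
By Lemma~\ref{lem:operator}, $\Lambda$ is continuous in $L^2$ and $\Lambda(Q)\leq C$. The next lemma is the convexity property on which the argument rests.

\begin{lemma}\label{lem:convex}
Under \ref{A1} and \ref{A2},
\[
\EE\,\cE_1(\hQ)-\cE_1(Q)\geq-\frac{4D}{(2m+1)\,n}\,\Lambda(Q).
\]
\end{lemma}

\begin{proof}
Fix $y\leq y'$ with $0<p\leq q<1$, and let $a=p(1-q)$. Then $\rho=a/(a+h)$ and
\[
\sigma(p)\sigma(q)\rho^{m+1/2}=\Phi(a,h),\qquad\text{where }\Phi(a,h)=\frac{a^{m+1}}{(a+h)^m}.
\]
With $\Phi(0,0)=0$, the function $\Phi$ is convex on $[0,\infty)^2$, since it is the perspective of $t\mapsto t^{m+1}$ composed with a linear map. Its partial derivatives are $\psi(\rho)$ and $-m\rho^{m+1}$.

The analogues of $a$ and $h$ for $\hF$ are $\widehat a=a+(1-q)Z-pZ'-ZZ'$ and $\widehat h=h+\Delta$. By \eqref{eq:moments}, the Cauchy--Schwarz inequality and $a\leq\sigma(p)\sigma(q)$,
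\[
\EE\,\widehat a-a\geq-\frac{3D}n\sigma(p)\sigma(q),\qquad \EE\,\widehat h-h\leq\frac{Dh}n.
\]
Also, $m\rho^{m+1}h=m\rho^m(1-\rho)a\leq\psi(\rho)\sigma(p)\sigma(q)$. The tangent plane inequality now gives
\[
\EE\,\Phi(\widehat a,\widehat h)\geq\Phi(a,h)-\frac{4D}n\,\sigma(p)\sigma(q)\psi(\rho).
\]
Integrate over $(y,y')$. The pairs with $p=0$ or $q=1$ contribute nothing to $\cE_1(Q)$ and a nonnegative amount to $\cE_1(\hQ)$.
\end{proof}

It remains to show that the noise term $\EE\,\cE_1(e)$ exceeds this deficit. In the next lemma, both $\mu$ and $\hmu$ may vary with $n$.

\begin{lemma}\label{lem:limit}
Consider a sequence of problems with $n\to\infty$ that satisfy \ref{A1}, \ref{A2} and $R(\hmu)=\OO(1/n)$. Along a subsequence, $Q$ converges in $L^2$ to a nondecreasing, locally absolutely continuous function $Q_*$. The function $f_*=\sigma Q_*'$ satisfies $2\leq\|f_*\|^2<\infty$ and
\[
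\liminf\,n\,\EE\,\cE_1(e)\geq\frac{\|f_*\|^2}{3m}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: compactness.} Let $\bar\mu=\EE[\hmu\mid\mu_n]$. Since $\cW_2^2(\cdot,\mu)$ is convex, $R(\bar\mu)\leq R(\hmu)$. Leaving the common mass of $\bar\mu$ and $\mu_n$ in place, and using \ref{A1}, we get
\[
\cW_2^2(\bar\mu,\mu_n)\leq2\int y^2\,\rd|\bar\mu-\mu_n|\leq\frac{2D}n\int y^2\,\rd\mu_n.
\]
Hence $R(\mu_n)=\OO(1/n)$.

Let $b_{n-1,k}(u)=\binom{n-1}{k}u^k(1-u)^{n-1-k}$, and let $Mf=n\sum_kb_{n-1,k}\langle b_{n-1,k},f\rangle$ be the Bernstein--Durrmeyer operator. The orthonormal Legendre polynomials on $(0,1)$ are its eigenfunctions, with eigenvalues $\lambda_{n,r}=\prod_{i=1}^r(n-i)_+/(n+i)$ (Derriennic, 1981). The order statistics satisfy $\EE Y_{(i)}=n\langle b_{n-1,i-1},Q\rangle$. So, if $q_r$ denotes the $r$th Legendre coefficient of $Q$,
\[
R(\mu_n)\geq\frac1n\sum_{i=1}^n\Var(Y_{(i)})=\|Q\|^2-\langle MQ,Q\rangle=\sum_{r\geq1}(1-\lambda_{n,r})\,q_r^2.
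\]
The factor $n(1-\lambda_{n,r})$ is nondecreasing in $r$ and tends to $r(r+1)$. Thus $\limsup\sum_{r\geq k}q_r^2=\OO(k^{-2})$, and a subsequence of the functions $Q$ converges in $L^2$. The limit $Q_*$ has mean zero and norm one, and its coefficients satisfy $\sum_rr(r+1)q_{*r}^2<\infty$. For a polynomial $g$, the corresponding sum equals $\|\sigma g'\|^2$, by Legendre's equation. It follows that $Q_*$ is locally absolutely continuous and that $\|f_*\|^2=\sum_rr(r+1)q_{*r}^2\geq2$.

\emph{Step 2: linearization.} Let $g$ be a polynomial with $\int g=0$, and let $\Psi(p)=\int_p^1g$. Then $\langle e,g\rangle=\int\{\Psi(\hF)-\Psi(F)\}\,\rd y$. By Taylor's formula, \ref{A1} and \eqref{eq:moments},
\[
\EE[\langle e,g\rangle\mid\mu_n]=-\int g(F)(F_n-F)\,\rd y+r_n,\qquad \EE|r_n|\leq\frac{C_g}n\int F(1-F)\,\rd y\leq\frac{C_g}n.
\]
Represent $Y_i=Q(U_i)$ with $U_i$ uniform. The main term is $n^{-1}\sum_i\zeta_Q(U_i)$, where
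\[
\zeta_Q(u)=\int g(p)\,(p-\ind_{\{u\leq p\}})\,\rd Q(p).
\]
This function is the centered version of $g(u)Q(u)-\int_0^ug'Q$, so it depends continuously on $Q$ in $L^2$. Consequently, $\sqrt n\,\EE[\langle e,g\rangle\mid\mu_n]$ converges in distribution to a centered normal law with variance
\[
\iint g(p)g(q)(p\wedge q-pq)\,\rd Q_*(p)\,\rd Q_*(q)=\EE\langle\mathbb{B}Q_*',g\rangle^2.
\]
Here $\mathbb{B}$ is a Brownian bridge, and $\EE\|\mathbb{B}Q_*'\|^2=\|f_*\|^2<\infty$. Jensen's inequality and Fatou's lemma give
\[
\liminf\,n\,\EE\langle e,g\rangle^2\geq\EE\langle\mathbb{B}Q_*',g\rangle^2.
\]
By \eqref{eq:gap}, $L_1$ has a bounded inverse on the functions with mean zero. Choose a basis $(g_k)$ of this space that consists of polynomials and is orthonormal for $\langle L_1^{-1}\cdot,\cdot\rangle$. Parseval's identity reads $\cE_1(f)=\sum_k\langle f,g_k\rangle^2$. Summing over $k$, we obtain $\liminf n\,\EE\,\cE_1(e)\geq\EE\,\cE_1(\mathbb{B}Q_*')$.

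\emph{Step 3: the limit.} Since $A$ is symmetric and Markov,
\[
\EE\,\cE_1(\mathbb{B}Q_*')=\|f_*\|^2-\iint A\rho^{1/2}f_*(p)f_*(q)\,\rd p\,\rd q\geq\int f_*(p)^2\int A(p,q)(1-\rho^{1/2})\,\rd q\,\rd p.
\]
For fixed $p$, we have $\rd q=\sigma^2(q)\,\rd s$ and $\sigma(q)/\sigma(p)\geq\rho^{1/2}$. The formula for $\phi'$ gives
\[
A(p,q)\,\rd q\geq\frac{m^2}{2m+1}\,\frac{\sigma(q)}{\sigma(p)}\,\rho^{m+1/2}\,\rd s\geq\frac{m^2}{2m+1}\,\rho^{m+1}\,\rd s.
\]
The inner integral is therefore at least $m^2/\{(2m+1)(m+1)(m+3/2)\}$, which exceeds $1/(3m)$ for $m\geq10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Assumption~\ref{A2} with $g(y)=y$ gives $\EE(\int e)^2\leq D/n$. By \eqref{eq:gap} and Lemma~\ref{lem:convex},
\begin{equation}\label{eq:coercive}
\Gamma_1\geq(2m+1)^{-2}R(\hmu)-C/n.
\end{equation}
We claim that $\Gamma_1\geq1/(4mn)$ for $n\geq n_0(D)$. If not, there is a sequence of problems with $n\to\infty$ and $n\Gamma_1<1/(4m)$. By \eqref{eq:coercive}, Lemma~\ref{lem:limit} applies to it. Since $\rd q\leq\rd s/4$,
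\[
\Lambda(Q_*)=\iint\psi(\rho)f_*(p)f_*(q)\,\rd p\,\rd q\leq\frac{\|f_*\|^2}4\int_\R\psi(e^{-|s|})\,\rd s=\frac{2m+1}{2m(m+1)}\,\|f_*\|^2.
\]
Lemmas~\ref{lem:convex} and~\ref{lem:limit}, the continuity of $\Lambda$, and $m\geq10D$ now give, along the subsequence,
\[
\liminf\,n\Gamma_1\geq\Big\{\frac1{3m}-\frac{2D}{m(m+1)}\Big\}\|f_*\|^2\geq\frac4{15m}>\frac1{4m}.
\]
This contradiction proves the claim.

Together with \eqref{eq:coercive}, the claim yields $\Gamma_1\geq c\{R(\hmu)+1/n\}$. By \eqref{eq:gap} and \ref{A1}, $\EE\|L_1\hQ\|^2\leq\EE\|\hQ\|^2\leq2$. Since $2\theta_1\leq\Gamma_1/2$, identity \eqref{eq:gain} gives
\begin{equation}\label{eq:gain1}
R(\hmu)-\EE\|\hQ-\theta_1L_1\hQ-Q\|^2\geq\frac{\theta_1\Gamma_1}2\geq\frac cn\Big\{R(\hmu)+\frac1n\Big\},
\end{equation}
which proves the theorem.
\end{proof}

\subsection{Proof of the bound on the size of the gain}

For a finite signed measure $\lambda$ with Fourier transform $\mathcal{F}\lambda$, define
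\[
|\lambda|_0^2=\frac1{2\pi}\int\frac{|\mathcal{F}\lambda(\omega)|^2}{\omega^2+\ell^2}\,\rd\omega,\qquad
|\lambda|_1^2=\frac1{2\pi}\int\frac{\omega^2\,|\mathcal{F}\lambda(\omega)|^2}{(\omega^2+\ell^2)^2}\,\rd\omega\leq|\lambda|_0^2,
\]
where $\pi$ is the numerical constant. The transform of $\kappa$ is $1/(\omega^2+\ell^2)$, and that of $\ell|x|\kappa(x)$ is $(\ell^2-\omega^2)/(\omega^2+\ell^2)^2$. Hence
\begin{equation}\label{eq:norms}
|\lambda|_0^2=\iint\kappa(u-v)\,\rd\lambda\,\rd\lambda,\qquad |\lambda|_0^2-2|\lambda|_1^2=\iint\ell|u-v|\,\kappa(u-v)\,\rd\lambda\,\rd\lambda.
\end{equation}
For a CDF $G$, let $\nu_G$ be the image under $G$ of the measure $w(G(y))\,\rd y$. Thus $\nu=\nu_F$ equals $w\,\rd Q$, and $H_n=|\nu|_1^2$. Integration by parts shows that $L_2$ is symmetric on differences of quantile functions, with $\cE_2(f)=|w\,\rd f|_0^2$. Put
\[
\alpha=\EE|\nu_{\hF}-\nu|_0^2,\qquad \beta=|\nu|_0^2,\qquad\text{so that}\qquad\Gamma_2=\alpha+\EE|\nu_{\hF}|_0^2-\beta.
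\]
Since $V=1$, the interval $I$ in \ref{A4} has length $\OO(1)$, by Chebyshev's inequality.

The first lemma quantifies the strictness of Jensen's inequality.

\begin{lemma}\label{lem:jensen}
Under \ref{A1}--\ref{A3},
\[
\EE|\nu_{\hF}|_0^2-\beta\geq\frac{\beta-2H_n}{50\,\ell}-Cn^{-3/4}\beta-Cn^{-5/2}.
\]
\end{lemma}

\begin{proof}
Fix $y\leq y'$ with $p,q\in(1/4,3/4)$. We show that
\begin{equation}\label{eq:pointwise}
\EE[w(p+Z)\,w(q+Z')\,e^{-\ell\Delta}]\geq w(p)w(q)\{1+h/50-Cn^{-3/4}\}-2n^{-2}.
\end{equation}
The lemma follows on multiplying by $\kappa(h)\leq1/\ell$, integrating over $(y,y')$, and using \eqref{eq:norms}.

If $\min\{\chi(p),\chi(q)\}<n^{-1/8}$, then $w(p)w(q)\leq n^{-2}$ and \eqref{eq:pointwise} is trivial. Otherwise, let $r=w(p+Z)w(q+Z')/\{w(p)w(q)\}$. On the event $\mathcal{G}=\{\sup|\hF-F|\leq n^{-1/4}\}$, we have $r\geq1/2$ and
\[
r=1+\gamma Z+\gamma'Z'+\OO(n^{1/4}(Z^2+Z'^2)),\qquad |r-1|\leq Cn^{1/8}(|Z|+|Z'|),
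\]
where $\gamma,\gamma'=\OO(n^{1/8})$ are nonrandom. Let $\eta(x)=x^2/(2+|x|)$. This function is convex and $1$-Lipschitz, and $e^{-x}\geq1-x+\eta(x)$ for all real $x$. On $\mathcal{G}$, therefore,
\[
re^{-\ell\Delta}\geq1+\gamma Z+\gamma'Z'-Cn^{1/4}(Z^2+Z'^2)-\ell\Delta-Cn^{5/8}(|Z|+|Z'|)|\Delta|+\tfrac12\eta(\ell\Delta).
\]
The right-hand side is always $\OO(n)$. By \ref{A3}, its expectation over the complement of $\mathcal{G}$ is $\OO(1/n)$. From \eqref{eq:moments}, we get
\begin{equation}\label{eq:r}
\EE[re^{-\ell\Delta}]\geq1-Cn^{-3/4}-Cn^{-3/8}\sqrt h+\tfrac12\EE\,\eta(\ell\Delta).
\end{equation}
Let $\xi=\sqrt n\{F_n(y')-F_n(y)-h\}$. The binomial moments satisfy $h/2\leq\EE\xi^2\leq h$ and $\EE\xi^4\leq4h$, so $\EE|\xi|^3\leq2h$. By the Cauchy--Schwarz inequality,
\[
\EE\,\eta(\xi)\geq\frac{(\EE\xi^2)^2}{2\EE\xi^2+\EE|\xi|^3}\geq\frac h{16}.
\]
Conditioning on $\mu_n$, and using Jensen's inequality and \ref{A1}, we find
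\[
\EE\,\eta(\ell\Delta)\geq\EE\,\eta(\xi)-Dh/\ell\geq h/20.
\]
Insert this in \eqref{eq:r} and use $Cn^{-3/8}\sqrt h\leq h/200+50C^2n^{-3/4}$. This gives \eqref{eq:pointwise}.
\end{proof}

The second lemma shows that the estimator cannot track the fine structure of $Q$.

\begin{lemma}\label{lem:shift}
Under \ref{A1}--\ref{A4}, $H_n\leq C(\alpha+\beta/\ell+n^{-4})$.
\end{lemma}

\begin{proof}
Fix $\tau$ as in \ref{A4}, and let $d=Dn^{-3/4}$. Let $\mathcal{S}$ be the set of CDFs $G$ with $\sup|G-F|\leq n^{-1/4}$ and $|\nu_G-\nu|_0^2\leq10\alpha$. By \ref{A3} and Markov's inequality, $\PP(\hF\notin\mathcal{S})\leq1/8$, so $\PP(\hF^\tau\notin\mathcal{S})\leq3/8$. Since $1/8+3/8+1/4<1$, there exist $G,G'\in\mathcal{S}$ with $|G'-G-\tau|\leq d$ on $I$. Both $w(G)$ and $w(G')$ vanish off $I$. Moreover,
\begin{equation}\label{eq:S}
\max\{|\nu_G|_0^2,|\nu_{G'}|_0^2\}\leq2\beta+20\alpha,\qquad |\nu_G|_1^2\leq2H_n+20\alpha.
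\end{equation}
Let $T_\tau$ denote translation by $\tau$, and let $\lambda$ be the image under $G'$ of $w(G(y))\,\rd y$. We compare $\lambda$ with $\nu_{G'}$ and with $T_\tau\nu_G$.

First, $|G'-G|\leq C/\ell$ on $I$. Distinguishing whether $\chi(G')\geq n^{-1/8}$ or not, we find
\[
|w(G')-w(G)|\leq Cn^{-3/8}w(G')+Cn^{-2}\quad\text{on }I.
\]
Since $\kappa\geq0$, it follows that
\begin{equation}\label{eq:cmp1}
|\lambda-\nu_{G'}|_0^2\leq Cn^{-3/4}|\nu_{G'}|_0^2+Cn^{-4}.
\end{equation}

Second, $\lambda$ is obtained from $T_\tau\nu_G$ by moving each unit of mass by at most $d$. Their distribution functions thus differ at $u$ by at most $T_\tau\nu_G([u-d,u+d])$. Use $1/(\omega^2+\ell^2)\leq1/\omega^2$ and Plancherel's formula. For any $\varepsilon\in(0,1)$,
\[
|\lambda-T_\tau\nu_G|_0^2\leq\iint(2d-|u-v|)_+\,\rd\nu_G\,\rd\nu_G\leq\varepsilon\iint(t-|u-v|)_+\,\rd\nu_G\,\rd\nu_G,\qquad t=\frac{2d}\varepsilon.
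\]
The Fourier transform of $(t-|x|)_+$ is at most
\[
\min\Big(t^2,\frac4{\omega^2}\Big)\leq\frac{2t^2\ell^2}{\omega^2+\ell^2}+\frac{16\,\omega^2}{(\omega^2+\ell^2)^2}.
\]
As $d^2\ell^2=D^2/\ell$, we obtain
\begin{equation}\label{eq:cmp2}
|\lambda-T_\tau\nu_G|_0^2\leq\frac{8D^2}{\varepsilon\ell}\,|\nu_G|_0^2+16\varepsilon\,|\nu_G|_1^2.
\end{equation}

The norm $|\cdot|_0$ is translation invariant. Apply the triangle inequality along the chain $T_\tau\nu$, $T_\tau\nu_G$, $\lambda$, $\nu_{G'}$, $\nu$. By \eqref{eq:S}--\eqref{eq:cmp2},
\[
|T_\tau\nu-\nu|_0^2\leq128\,\varepsilon H_n+C\varepsilon^{-1}(\alpha+\beta/\ell+n^{-4}).
\]
The average of $|e^{i\omega\tau}-1|^2$ over $\tau\in[0,1/(10\ell)]$ is at least $c_0\,\omega^2/(\omega^2+\ell^2)$, for a numerical constant $c_0\in(0,1)$. The average of the left-hand side is therefore at least $c_0H_n$. Take $\varepsilon=c_0/256$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
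Since $n^{-3/4}=o(1/\ell)$, Lemmas~\ref{lem:jensen} and~\ref{lem:shift} give
\[
\Gamma_2\geq\frac\alpha2+\frac\beta{100\,\ell}-Cn^{-5/2}\geq c\,(\alpha+\beta/\ell+H_n)-Cn^{-5/2}.
\]
By \eqref{eq:L2} and Plancherel's formula,
\begin{equation}\label{eq:L2bound}
\|L_2\hQ\|^2\leq2|\nu_{\hF}|_1^2+C\ell^{-2}|\nu_{\hF}|_0^2.
\end{equation}
Hence $\EE\|L_2\hQ\|^2\leq C(\alpha+\beta/\ell+H_n)$. For a sufficiently small constant $\theta_2$, identity \eqref{eq:gain} yields
\begin{equation}\label{eq:gain2}
R(\hmu)-\EE\|\hQ-\theta_2L_2\hQ-Q\|^2\geq c\,(\beta/\ell+H_n)-Cn^{-5/2}.
\end{equation}
Split $(1/4,3/4)$ into at most $\ell$ intervals of length at most $1/\ell$. For $u,v$ in the same interval, $\kappa(u-v)\geq c/\ell$. The Cauchy--Schwarz inequality then gives $\beta\geq c\,\ell^{-2}(\int w\,\rd Q)^2$.

By convexity of the squared norm, the gain of $S_2$ is at least the average of the gains in \eqref{eq:gain1} and \eqref{eq:gain2}. The term $c/n^2$ in the first absorbs the term $Cn^{-5/2}$ in the second, and \eqref{eq:strong} follows.
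\end{proof}

\subsection{Proofs for the IPW estimators}

\begin{proof}[Proof of Theorem~\ref{thm:mar}]
In this proof, constants depend only on $\pi_{\min}$ and $p_{\min}$. Note that $J\leq1/p_{\min}$. After randomizing within the atoms of $\mu$, we can write $Y_i=Q(U_i)$, with $U_i$ uniform and $\EE[W_i\mid X_i,U_i]=1$. Let
\[
\Omega_1=\{N_j\geq np_{\min}/2\text{ and }B_j\geq N_j/2\text{ for all }j\}\subseteq\Omega.
\]
By Hoeffding's inequality, the complement of $\Omega_1$ has probability at most $Ce^{-cn}$, even conditionally on any one unit. So, for every $g\in L^2(\mu)$,
\begin{equation}\label{eq:bad}
\EE\Big[\ind_{\Omega_1^c}\sum_{i=1}^ng(Y_i)^2\Big]\leq Cne^{-cn}\,\EE[g(Y_1)^2].
\end{equation}
Define $\mu^\circ=\hmu$ on $\Omega_1$ and $\mu^\circ=\mu_n$ otherwise. On quantile functions, $\|L_if\|\leq C\|f\|$, by \eqref{eq:gap}, \eqref{eq:L2bound} and $\int w\,\rd f\leq4\|f\|$. All the losses involved are thus at most $C(1+\sum_iY_i^2)$. By \eqref{eq:bad}, replacing $\hmu$ on $\Omega$ by $\mu^\circ$ changes both risks by $\OO(ne^{-cn})$, which the term $c/n^2$ in \eqref{eq:strong} absorbs. It suffices to check \ref{A1}--\ref{A4} for $\mu^\circ$. Write $c_j=N_j/B_j$.

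\emph{Assumption \ref{A1}.} Condition on all the pairs $(X_i,Y_i)$. If some $N_j<np_{\min}/2$, then $\mu^\circ=\mu_n$. Otherwise, $\Omega_1$ fails with conditional probability at most $Ce^{-cn}$, and on $\Omega_1$,
\[
c_j=1-\frac{B_j-N_j}{N_j}+\OO\Big(\frac{(B_j-N_j)^2}{N_j^2}\Big).
\]
For a unit $i$ in cell $j$, the conditional means of $W_i$, $W_i(B_j-N_j)$ and $W_i(B_j-N_j)^2$ are $1$, $\OO(1)$ and $\OO(N_j)$. The expected mass of that unit under $\mu^\circ$ is therefore $\{1+\OO(1/n)\}/n$.

\emph{Assumption \ref{A2}.} Let $g$ have mean zero, and let $\bar g_j=\EE[g(Y_1)\mid X_1\in\mathcal{C}_j]$. On $\Omega_1$,
\[
\int g\,\rd\mu^\circ=\sum_j\frac{N_j}n\,\bar g_j+\sum_jc_j\,\frac1n\sum_{i=1}^n\ind_{\{X_i\in\mathcal{C}_j\}}W_i\{g(Y_i)-\bar g_j\}.
\]
The first sum and each inner average are means of $n$ centered i.i.d.\ variables with variance at most $\Var(g(Y_1))/\pi_{\min}$, and $c_j\leq2$. Off $\Omega_1$, use \eqref{eq:bad}.

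\emph{Assumption \ref{A3}.} Apply Hoeffding's inequality to $N_j$, to $B_j$, and to $n^{-1}\sum_iW_i\ind_{\{U_i\leq u\}}$ for $u\in\{1/n,\ldots,1\}$, and use monotonicity in $u$. This gives a uniform error $\OO(\sqrt{\log n/n})$ with probability at least $1-n^{-2}$.

\emph{Assumption \ref{A4}.} Replace each unit with $U_i>7/8$, independently with probability $8\tau$, by a fresh unit drawn from the law of $(X_1,\delta_1,U_1)$ given $U_1\leq1/8$. Let $\hF^\tau$ be the CDF of $\mu^\circ$ computed from the new sample. The new units are i.i.d., with density $1+8\tau(\ind_{\{U\leq1/8\}}-\ind_{\{U>7/8\}})$ relative to the old law. The total variation distance between the laws of the two samples is at most $\frac12(e^{16n\tau^2}-1)^{1/2}<1/4$.

Mark the new quantities with a prime. The following $\OO_\PP$ bounds come from Chebyshev's inequality and are uniform over the models and over $\tau$. We have $B_j-N_j=\OO_\PP(n^{1/2})$ and $N_j'-N_j=\OO_\PP(n^{1/2})$. The change in $B_j-N_j$ is a sum of $n$ bounded centered i.i.d.\ terms, each nonzero with probability at most $\tau$, so it is $\OO_\PP(n^{1/4})$. Since $1/c_j-1=(B_j-N_j)/N_j$, we obtain
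\[
c_j'-c_j=\OO_\PP(n^{-3/4}),\qquad c_j'=1+\OO_\PP(n^{-1/2}).
\]
Both samples lie in $\Omega_1$ with probability tending to one. The weights $W$ of the inserted units sum to $n\tau+\OO_\PP(n^{1/4})$. For $y\in I$, every inserted unit has $Y\leq y$ and every removed unit has $Y>y$. By \eqref{eq:ipw}, $\sup_I|\hF^\tau-\hF-\tau|=\OO_\PP(n^{-3/4})$, which proves \ref{A4}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
By dominated convergence in \eqref{eq:H}, $4\sqrt n\,H_n\to\sum_uw(u)^2\,\rd Q(\{u\})^2>0$. If the support lies in an interval of length $b$, then $\cW_2^2(\hmu,\mu)\leq b\int|\hF-F|\,\rd y$, so $R(\hmu)=\OO(b^2n^{-1/2})$. The result follows from \eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
Truncating $F^*$ to $[0,1]$ strictly lowers the loss whenever it changes $F^*$. We may thus assume that $g=F^*-\hF_n$ is bounded. The hypothesis reads $\EE[\|g\|^2+2\langle g,\hF_n-F\rangle]\leq0$.

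Fix distinct points $z_1,\ldots,z_K\in(0,1)$, and put $z_0=1$. Give cell $x$ probability $p_x$. In that cell, let the response have label $k$ with probability $a_{xk}$ and, given the label, a fixed smooth bump density rescaled to $[z_k-\varepsilon,z_k]$. An outcome $o$ records the covariates, the response indicators and the labels of the respondents. We discard outcomes that are impossible under $\pi$. The function $g_\varepsilon(o)=\EE[g\mid o]$ does not depend on $(p,a)$. Let $g_0$ be any weak limit point of $g_\varepsilon$ as $\varepsilon\to0$. By Jensen's inequality and weak lower semicontinuity,
\begin{equation}\label{eq:finite}
\sum_o\PP_{p,a}(o)\big\{\|g_0(o)\|^2+2\langle g_0(o),\hF_o-F_{p,a}\rangle\big\}\leq0,
\end{equation}
where $\hF_o$ and $F_{p,a}$ are the estimator and the target when the responses equal the points $z_k$. By continuity, \eqref{eq:finite} also holds when some $p_x$ vanish.

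The \emph{type} of $o$ is the set of pairs $(x,k)$ seen among the respondents, together with $(x,0)$ for each occupied cell $x$ without respondents. Its \emph{rank} counts pairs with $k=0$ once and the other pairs twice. We show that $g_0=0$ by induction on the rank.

Given a type $T$, restrict $p$ and $a$ to the cells and pairs in $T$. Every outcome with positive probability then has type $T$ or a lower rank, so only outcomes of type $T$ remain in \eqref{eq:finite}. Integrate over these simplices against the density $\prod p_x^{-1}\prod a_{xk}^{-1}$. For an outcome of type $T$, the posterior is a product of proper Dirichlet laws, with point masses on the simplices that reduce to a point. The posterior mean of $F_{p,a}$ is $\hF_o$ on $[0,1)$. The inner products therefore integrate to zero, and $g_0(o)=0$ for all outcomes of type $T$.

Hence $g_\varepsilon(o)\to0$ weakly, for every $o$ and every choice of the points $z_k$. Apply the Lebesgue differentiation theorem to $\langle g,f\rangle$, for $f$ in a countable dense subset of $L^2(0,1)$. It shows that $g=0$ for almost every vector of observed responses.
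\end{proof}

\appendix
\section{List of acronyms}

\begin{tabular}{ll}
CDF & cumulative distribution function\\
i.i.d. & independent and identically distributed\\
IPW & inverse probability weighted (or weighting)\\
MAR & missing at random\\
MISE & mean integrated squared error
\end{tabular}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, no.~1259.
\item Brown, L. D. (1981). A complete class theorem for statistical problems with finite sample spaces. \emph{Ann. Statist.} 9, 1289--1300.
\item Brown, L. D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. \emph{Ann. Statist.} 16, 1567--1593.
\item Cheng, C. (1995). The Bernstein polynomial estimator of a smooth quantile function. \emph{Statist. Probab. Lett.} 24, 321--330.
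\item Cohen, M. P. and Kuo, L. (1985). The admissibility of the empirical distribution function. \emph{Ann. Statist.} 13, 262--271.
\item Derriennic, M. M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{J. Approx. Theory} 31, 325--343.
\item Falk, M. (1984). Relative deficiency of kernel type estimators of quantiles. \emph{Ann. Statist.} 12, 261--268.
\item Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \emph{Econometrica} 75, 259--276.
\item Gharbi, R., Jedidi, W., Khardani, S. and Ouimet, F. (2025). A Bernstein polynomial approach for the estimation of cumulative distribution functions in the presence of missing data. arXiv:2510.07235.
\item Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions. \emph{Math. Methods Statist.} 5, 1--31.
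\item H\'ajek, J. (1971). Comment on a paper by D. Basu. In \emph{Foundations of Statistical Inference}. Holt, Rinehart and Winston.
\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.
\item Harrell, F. E. and Davis, C. E. (1982). A new distribution-free quantile estimator. \emph{Biometrika} 69, 635--640.
\item Hjort, N. L. and Petrone, S. (2007). Nonparametric quantile inference using Dirichlet processes. In \emph{Advances in Statistical Modeling and Inference}. World Scientific. arXiv:2608.08355.
\item Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.
\item Leblanc, A. (2012). On estimating distribution functions using Bernstein polynomials. \emph{Ann. Inst. Statist. Math.} 64, 919--943.
\item Matsuda, T. and Strawderman, W. E. (2021). Predictive density estimation under the Wasserstein loss. \emph{J. Statist. Plann. Inference} 210, 53--63.
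\item McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128, 153--179.
\item Read, R. R. (1972). The asymptotic inadmissibility of the sample distribution function. \emph{Ann. Math. Statist.} 43, 89--95.
\item Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. \emph{Scand. J. Statist.} 8, 116--119.
\item Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.
\item Yu, Q. (1989). Inadmissibility of the empirical distribution function in continuous invariant problems. \emph{Ann. Statist.} 17, 1347--1359.
\end{list}
\endgroup

\end{document}
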